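# Learning Global Stackelberg Solutions of Energy Trading Games from Prices That Vary in Logarithmically Many Hours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kampezidou, Romberg, Vamvoudakis and Mavris learn an approximate equilibrium of a game between a demand-response (DR) aggregator and $N$ prosumers over $T$ hours, using the cumulative response to sampled prices. Their bound is asymptotic, assumes that the learned price is already near an equilibrium, and has an error floor. This paper removes all three restrictions, for the same game and feedback. One batch of $(NT)^{O(k^2)}\epsilon^{-k}$ prices, with $k=\min\{T-1,\lfloor\log_2N\rfloor+5\}$, gives a global $\epsilon$-Stackelberg solution for every population, in normalized units. Among methods that choose their prices in advance, the exponent $k$ is optimal up to an additive 6. For almost every population, finitely many prices give an exact equilibrium.

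## I. Introduction

Small prosumers reach the day-ahead electricity market through an aggregator, who must set hourly prices without knowing their constraints or preferences. She can broadcast trial prices and observe the total response. Her payoff is neither concave nor smooth, and a search over all prices to accuracy $\epsilon$ takes on the order of $\epsilon^{-(T-1)}$ trials. This paper shows that the logarithm of the number of prosumers can replace the number of hours in this exponent.

*Related Work:* The game is that of [1], where the total response to uniformly random prices is fitted in a fixed basis. Theorem 2 of [1] bounds the players' utility errors as the number of samples tends to infinity. It assumes persistent excitation, Lipschitz responses, local quadratic growth, and a learned maximizer inside the growth neighborhood. Its bounds depend on the approximation error of the basis, which more samples do not reduce.

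The zeroth-order methods of [2]–[4] have finite-time guarantees, but for approximate stationarity. Global guarantees are obtained in [5] when the leader's payoff is concave in the follower's action. The closest reconstruction result is [6], which learns strong-substitutes demand for indivisible goods from adaptive queries. None of these gives a global finite-sample bound for the present game.

Three ideas are borrowed. Halving the number of terms by fixing one variable comes from sparse polynomial interpolation [7], [8]. Locating kinks on random lines and merging nearby ones is used for neural networks in [9]. The localized perturbation in our lower bound is an analogue of the island gadget of [6]. The main difficulty here is that each prosumer's daily constraint couples all hours, so her response has no product form.

*Contributions:* First, prices that are flat outside $k$ hours are shown to determine the total response at all prices, also under small measurement errors (Theorem 1). This gives the main result, a global finite-sample replacement for Theorem 2 of [1] (Theorem 2). Second, a nearly matching lower bound on the exponent is proved (Theorem 3). Third, for generic populations the total response is recovered exactly, in time polynomial in $N$, $T$ and the number of samples (Theorem 4).

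*Nomenclature:*

| Symbol | Meaning |
|---|---|
| $T,\ N,\ J$ | hours, bound on the number of prosumers, samples |
| $\lambda,\ p,\ P$ | market prices, offered prices, price cap |
| $x_i^o,\ W_i,\ u_i$ | schedule, daily demand and inelasticity of prosumer $i$ |
| $w_i=1/(2u_i),\ L$ | elasticity, bound on $\sum_iw_i$ |
| $y_i(p),\ y(p)$ | energy traded by prosumer $i$, total traded energy |
| $e_t,\ \mathbf 1_A$ | unit vector, indicator vector of a set |
| $\Pi_Y,\ \mathrm{clip}(\cdot\,;l,h)$ | Euclidean projections onto $Y$ and onto $[l,h]$ |

Section II recalls the game. Section III gives the algorithm and the main theorem. Section IV treats optimality and exact recovery, and Section V concludes. The longer proofs are in the Appendix.

## II. Stackelberg Game Formulation

Let $T\ge2$, $0<\lambda_t\le\lambda^{\max}$, $P=\min_t\lambda_t$ and $a\geq1$. The aggregator announces $p\in\mathbb P=[0,P]^T$, and the prosumers then respond.

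### A. The prosumer's problem

Prosumer $i$ has a nonzero schedule $x_i^o\ge0$, a parameter $u_i>0$ and a daily demand $W_i\in[0,a\mathbf 1^{\mathsf T}x_i^o]$. Put $Q_i=\mathbf 1^{\mathsf T}x_i^o-W_i$. Her trade, which is her schedule minus her demand, maximizes $p^{\mathsf T}y-u_i\|y\|_2^2$ over

$$Y_i=\{y:\ \mathbf 1^{\mathsf T}y=Q_i,\ (1-a)x_i^o\le y\le x_i^o\}.$$

Write $y_i(p)$ for the maximizer and $g_{p_i}(p)$ for the maximum.

**Lemma 1.** We have $y_i(p)=\Pi_{Y_i}(w_ip)$, and for some scalar $\nu$,

$$y_{it}(p)=\mathrm{clip}\big(w_ip_t+\nu;\,(1-a)x^o_{it},\,x^o_{it}\big)\quad\text{for all }t.\tag{1}$$

The map $y_i$ is $w_i$-Lipschitz, piecewise affine, and invariant under $p\mapsto p+c\mathbf 1$. Its entry $y_{it}$ is nondecreasing in $p_t$ and nonincreasing in the other prices.

*Proof.* Completing the square gives the projection. Projections onto polytopes are nonexpansive and piecewise affine. The KKT conditions give (1), with $\nu$ determined by $\mathbf 1^{\mathsf T}y_i=Q_i$. If $Y_i$ is not a point, the smallest such $\nu$ is nonincreasing in $p$ and falls by $w_ic$ when $c\mathbf 1$ is added to $p$. The remaining claims follow. ∎

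### B. The aggregator's problem

With $y=\sum_iy_i$, the aggregator maximizes

$$g_a(p)=(\lambda-p)^{\mathsf T}y(p)$$

over $\mathbb P$. Let $g_a^\star$ be the maximum and $\mathbb M^s$ the set of maximizers, that is, of Stackelberg prices.

As in [1], she knows the total schedule and observes total demands, so she can sample $y$. A population is *admissible* if it has at most $N$ members and $\sum_iw_i\le L$. She knows $a$, $N$ and $L$, but no individual data.

## III. Finite-Sample Global Equilibrium Solution Learning

For integers $n,G\geq1$, let $\mathbb D(n,G)$ consist of the vectors in $\{0,P/G,\dots,P\}^T$ that have smallest entry $0$ and at least $T-n$ equal entries. Such a vector is determined by $n$ hours and their offsets from the common price. Hence

$$|\mathbb D(n,G)|\le\tbinom Tn(2G+1)^n.\tag{2}$$

Throughout,

$$k=\min\{T-1,\lfloor\log_2N\rfloor+5\},\qquad Z=100NT.$$

**Theorem 1.** Let $y$ and $\hat y$ be the total trades of two admissible populations. If $\|y(p)-\hat y(p)\|_\infty\le2LP/G^2$ for all $p\in\mathbb D(k,G)$, then

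$$\|y(p)-\hat y(p)\|_\infty\le2LP\,Z^{k+29}/G\qquad\text{for all }p\in\mathbb P.$$

*Proof.* See Appendix A. ∎

The two populations may have very different parameters. Any population that fits the samples can therefore stand in for the true one.

**Algorithm 1** (input $\epsilon$).

1. Set $G=\lceil Z^{k+30}\lambda^{\max}PL/\epsilon\rceil$ and broadcast $\mathbb D(k,G)$. The prosumers solve their problems in parallel.
2. Record the total trade at each price. An error of $LP/G^2$ per entry is allowed.
3. Choose any admissible population whose total trade $\hat y$ matches the records within $LP/G^2$ per entry. The true population is one such choice.
4. Offer $p^{\epsilon s}\in\arg\max_{\mathbb P}\hat g_a$, where $\hat g_a(p)=(\lambda-p)^{\mathsf T}\hat y(p)$, and bid $\hat y(p^{\epsilon s})$.

The growth condition assumed locally in [1] in fact holds globally.

**Proposition 1.** For every instance of the game there is $\rho>0$ such that $g_a^\star-g_a(p)\ge\rho\,\mathrm{dist}(p,\mathbb M^s)^2$ on $\mathbb P$.

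*Proof.* We use the following error bound of Luo and Sturm [10]. If a quadratic function $q$ has a nonempty zero set $X$ in a polytope $C$, then $\mathrm{dist}(p,X)\le c|q(p)|^{1/2}$ on $C$ for some constant $c$.

By Lemma 1, $\mathbb P$ is a finite union of polytopes on each of which $q=g_a^\star-g_a$ is quadratic. The error bound covers those that meet $\mathbb M^s$. On the others, $q$ has a positive minimum and the distance is bounded. ∎

**Theorem 2 (main theorem).** Let the population be admissible and $0<\epsilon\le\lambda^{\max}PL$. Algorithm 1 uses one batch of

$$J\le\big(Z^{k+31}\lambda^{\max}PL/\epsilon\big)^k$$

feasible prices, and its output satisfies

$$g_a(p^{\epsilon s})\ge g_a^\star-\epsilon,\qquad|\hat g_a(p^{\epsilon s})-g_a^\star|\le\epsilon.\tag{3}$$

Moreover, some $p^s\in\mathbb M^s$ satisfies $\|p^{\epsilon s}-p^s\|_2\le\sqrt{\epsilon/\rho}$ and, for every prosumer $i$,

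$$|g_{p_i}(p^{\epsilon s})-g_{p_i}(p^s)|\le a\|x_i^o\|_2\sqrt{\epsilon/\rho}.\tag{4}$$

*Proof.* The bound on $J$ follows from (2), because $2G+1\le5Z^{k+30}\lambda^{\max}PL/\epsilon$ and $5T\le Z$. Steps 2 and 3 give the hypothesis of Theorem 1. Since $0\le\lambda_t-p_t\le\lambda^{\max}$, on all of $\mathbb P$ we have

$$|g_a-\hat g_a|\le2T\lambda^{\max}LPZ^{k+29}/G\le\epsilon/2.$$

Thus the two maxima differ by at most $\epsilon/2$, and $g_a(p^{\epsilon s})\ge\hat g_a(p^{\epsilon s})-\epsilon/2\ge g_a^\star-\epsilon$. This proves (3).

Proposition 1 now gives $p^s$. The function $g_{p_i}$ is a maximum of affine functions with gradients in $Y_i$, so it is $a\|x_i^o\|_2$-Lipschitz. This proves (4). ∎

**Remark 1 (scalability).** For fixed $N$, the number of samples is polynomial in $T$ and $1/\epsilon$. For the 71 buildings studied in [1], the exponent is $k=11$, whether the day has 24 periods or 96. The algorithm does not use $\rho$.

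**Remark 2 (sampling).** Uniform sampling cannot learn $y$ at this rate, whatever basis is used. Take a prosumer with $w=1$, $Q=T$ and $x_t^o=2$ for $t\ge2$, and let $P=1$. Let $x_1^o$ be either $2-1/T$ or $2-1/T-r$, for small $r>0$. A second prosumer who never trades equalizes the total schedules. The unconstrained trade is $y_t=1+p_t-\mathbf 1^{\mathsf T}p/T$. So the two responses differ by $r$ at $e_1$ and agree when $\|p-e_1\|_\infty\ge Tr$. Hence $J$ uniform samples distinguish them with probability at most $J(Tr)^T$.

## IV. Optimality of the Exponent and Exact Recovery

Call an algorithm *non-adaptive* if it chooses all its sample prices before seeing any response. It may be randomized and may use the total schedule. Algorithm 1 and the algorithm of [1] are both non-adaptive.

**Theorem 3.** Let $N\ge4$, $a\ge1$, $L=T+1$ and $\lambda=(1,13,\dots,13)$. For $J\geq1$, put

$$d=\min\{T-1,\lfloor\log_2N\rfloor-1\},\qquad\epsilon=\frac{J^{-1/d}}{350NT^2}.$$

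For every non-adaptive algorithm using $J$ exact samples, there is an admissible population on which its output $\hat p$ satisfies $g_a(\hat p)<g_a^\star-\epsilon$ with probability at least $3/8$. The same failure probability holds for estimating $g_a^\star$ within $\epsilon$.

*Proof.* See Appendix B. ∎

We always have $k-d\le6$, and $k=d$ when $N\ge2^T$.

The hard populations rely on coincidences between prosumers. Without them, it suffices to vary one hour at a time. Let $c_{it}(x)=y_i(xe_t)$ for $|x|\le P$. A *kink* is a point of $(-P,P)$ where the slope of $c_{it}$ changes. A population is *$\sigma$-separated* if the $u_i$ are distinct and, for each $t$, the kinks of all the $c_{it}$ and the points $\pm P$ are at mutual distance at least $\sigma$. In particular, no two prosumers share a kink for the same $t$.

**Theorem 4.**

1. Let the population be $\sigma$-separated and $G\ge3P/\sigma$. From the at most $T(2G+1)$ exact samples on $\mathbb D(1,G)$, an exact formula for $y$ on $\mathbb P$ can be computed in $\mathrm{poly}(N,T,G)$ arithmetic operations. Step 4 of Algorithm 1 then gives an exact Stackelberg equilibrium.
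2. For any schedules, almost every choice of $(u_i,W_i)_i$ is $\sigma$-separated for some $\sigma>0$.

*Proof.* See Appendix C. ∎

**Remark 3 (privacy).** Only totals are used, as in [1]. However, the proof of Theorem 4 recovers $u_i$ for every prosumer who has a kink. Aggregation alone therefore does not keep parameters confidential.

These results have three limitations. First, Theorem 2 bounds samples rather than running time. Step 3 is a semialgebraic feasibility problem, and Step 4 is a global nonconvex maximization, as in [1]. Second, the constants are large and no experiments are reported. Third, the proofs use the form of the prosumer's problem, whereas the regression of [1] can also be run on other follower models.

## V. Conclusion and Future Work

A global Stackelberg solution of the energy trading game can be learned to any accuracy from one finite batch of total responses. The best possible exponent of $1/\epsilon$ for such a batch is $\min\{T-1,\log_2N\}$, up to an additive constant. It remains open whether adaptive prices give $\mathrm{poly}(N,T,1/\epsilon)$ samples for every population.

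## Appendix

### A. Proof of Theorem 1

The samples force the kinks of $y-\hat y$ that involve three or more hours to nearly cancel at almost flat prices (Part 2). A halving argument extends this to all prices (Part 3). Each cross derivative then depends essentially on two prices only, so the samples control it (Part 4).

#### Part 1: Walls and generic lines

Put $\delta=1/G$ and $f(p)=(y(Pp)-\hat y(Pp))/(2LP)$. By Lemma 1,

$$f=f_0+\sum_i\alpha_iz_i,\qquad\sum_i|\alpha_i|\le1,$$

with at most $2N$ terms. Here $z_i$ is the projection onto a set $\{z:l_i\le z\le h_i,\ \mathbf 1^{\mathsf T}z=q_i\}$. Constant terms are absorbed in the constant $f_0$, so we may assume $\mathbf 1^{\mathsf T}l_i<q_i<\mathbf 1^{\mathsf T}h_i$.

A *test point* is a point of $\{0,\delta,\dots,1\}^T$ with at least $T-k$ equal entries. By translation invariance, $\|f\|_\infty\le\delta^2$ at test points. We must show that $\|f\|_\infty\le Z^{k+29}\delta$ on $[0,1]^T$.

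Let $\mu_i(p)$ be the largest solution of $\sum_s\mathrm{clip}(p_s-\mu;l_{is},h_{is})=q_i$, and put

$$\zeta_{it}=p_t-\mu_i(p),\qquad A_i(p)=\{t:l_{it}<\zeta_{it}\le h_{it}\}.$$

Then $z_{it}=\mathrm{clip}(\zeta_{it};l_{it},h_{it})$, and $A_i\neq\emptyset$ by maximality of $\mu_i$. The function $\mu_i$ is nondecreasing and satisfies $\mu_i(p+c\mathbf 1)=\mu_i(p)+c$. Hence $\zeta_{it}$ is monotone in each coordinate, and both $\zeta_{it}$ and $f$ are 2-Lipschitz in the maximum norm.

Define the scales

$$\gamma_0=Z\delta,\quad R_0=Z^3\delta,\quad\eta=Z^{13}\delta,\quad\gamma_1=Z^{k+13}\delta,\quad R_1=Z^{k+16}\delta,\quad\Delta=Z^{k+26}\delta.$$

If $k=T-1$, the Lipschitz bound gives $\|f\|_\infty\le3\delta$. If $\Delta\ge1/4$, it gives $\|f\|_\infty\le3\le Z^3\Delta$. So assume that $k=\lfloor\log_2N\rfloor+5\le T-2$ and $\Delta<1/4$.

*Walls.* Each pair $(i,t)$ with $l_{it}<h_{it}$ has two *$t$-walls* $j=(i,t,\beta)$. One has $\beta=l_{it}$ and weight $\omega_j=\alpha_i$. The other has $\beta=h_{it}$ and $\omega_j=-\alpha_i$. For each $t$ there are at most $4N$ such walls. By the definition of $\mu_i$,

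$$\chi_j(p):=1[\zeta_{it}>\beta]=1[\psi_j(p)<0],\qquad\psi_j(p):=\beta-q_i+\sum_{s\ne t}\mathrm{clip}(p_s-p_t+\beta;l_{is},h_{is}).$$

On an *$m$-line*, meaning a line parallel to $e_m$, each $\chi_j$ switches at most once. Where all the $\chi_j$ are constant, $\mu_i=(\mathbf 1_{A_i}^{\mathsf T}p+\text{const})/|A_i|$. There $f$ is affine, with matrix

$$Df=\sum_i\alpha_iM_{A_i},\qquad M_A=\mathrm{diag}(\mathbf 1_A)-\mathbf 1_A\mathbf 1_A^{\mathsf T}/|A|.$$

*Hyperplanes.* The *break hyperplanes* of $j$ are given by $p_s-p_t+\beta\in\{l_{is},h_{is}\}$ for $s\ne t$. On each open region they cut out, $\psi_j$ is affine with gradient $\mathbf 1_B-|B|e_t$. Here $B=B_j(p)$ is the set of unclipped hours $s\ne t$.

Let $\mathcal H$ consist of all break hyperplanes and the zero hyperplanes of all nonconstant affine pieces of the $\psi_j$. Off these hyperplanes, every $\chi_j$ is locally constant. Each member of $\mathcal H$ has a normal $e_t-\mathbf 1_B/|B|$ with $t\notin B\ne\emptyset$. It is *major* if $|B|\ge2$, and then its *type* $(t,B)$ is unique. Break hyperplanes are not major.

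*Events.* An $m$-line is *generic* if it lies in no member of $\mathcal H$ and none of its points lies on two distinct members. Almost every $m$-line is generic. An *event* on a generic line is a point where the line meets a break hyperplane or some $\chi_j$ switches. There are at most $8NT^2$ events. Each inherits the normal, and if major the type, of its hyperplane.

At a major event of type $(t,B)$, every $\psi_j$ is locally affine. So every switching wall is a $t$-wall with $B_j=B$, and all of them switch in the same direction. For such a wall $\zeta_{it}=\beta$ at the event, so $A_i$ changes between $B$ and $B\cup\{t\}$. Writing $[\![\cdot]\!]$ for the jump,

$$[\![Df]\!]=\Big(\sum_j\omega_j[\![\chi_j]\!]\Big)\big(M_{B\cup\{t\}}-M_B\big).\tag{5}$$

At any other event, the normal is $n=\pm(e_m-e_{m'})$ for some $m'$. Since $f$ is continuous and $Df$ is symmetric, the jump is a multiple of $nn^{\mathsf T}$. Hence, at such an event,

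$$[\![\partial_sf_r]\!]=0\quad\text{if }r,s,m\text{ are distinct}.\tag{6}$$

A point of the line is *$\gamma$-quiet* if it is farther than $\gamma$ from all events. The components of the remaining set are *$\gamma$-clusters*. Their total length is at most $16NT^2\gamma$.

**Lemma 2.** Let $m\in S\subseteq\{1,\dots,T\}$. Let $p$ be uniform in a box with positive sides, of length at least $\ell$ in the coordinates of $S\setminus\{m\}$. With probability at least $1-Z^9R/\ell$, the $m$-line through $p$ is generic, and any two events within distance $R$ have normals whose restrictions to $S$ are parallel.

*Proof.* Normals $n$ of events have $n_m\neq0$. If two restrictions are not parallel, the ratios $n_{m'}/n_m$ differ for some $m'\in S\setminus\{m\}$. Each ratio is $0$, $1$, $-c$ or $-1/c$, for an integer $1\le c<T$. So the two ratios differ by at least $T^{-2}$.

Fix $m'$ and condition on all coordinates except $m$ and $m'$. In the resulting plane, the break hyperplanes of one wall give at most $2T-2$ lines and $2T^2-3T+2$ regions. All events in the plane therefore lie on at most $4NT\cdot2T^2$ hyperplanes. Two of these with different ratios cross the $m$-line within distance $R$ only when $p_{m'}$ lies in an interval of length at most $2RT^2$. Summing over pairs and over $m'$ bounds the failure probability by $64N^2T^9R/\ell\le Z^9R/\ell$. ∎

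**Lemma 3.** If no $\chi_j$ switches on $p+[-D,D]e_m$, then $\partial_mf$ is constant on the cube $\|p'-p\|_\infty<D/(2T)$.

*Proof.* Fix $i$ and let $A=A_i(p)$. On the segment, $\mu_i$ has slope $1[m\in A]/|A|$. If $\zeta_{it}$ has nonzero slope there, its absolute value is at least $1/T$. Then either $l_{it}=h_{it}$, or $\zeta_{it}(p)$ is at least $D/T$ away from both bounds. In both cases, membership of $t$ in $A_i$ is constant on the cube.

If $m\notin A$, this applies to $t=m$, so $\partial_mz_i=0$ on the cube. If $m\in A$, it applies to all $t\ne m$, and also to $t=m$ unless $A=\{m\}$. Since $A_i$ is never empty, $A_i=A$ on the cube. ∎

#### Part 2: Cancellation at almost flat prices

Fix an hour $t$ and a value $p_t\in[0,1]$. For $s\ne t$, the break hyperplanes of the $t$-walls cut the range $[0,1]$ of $p_s$ into at most $9N$ closed intervals, called *slabs*. On a slab, each $t$-wall is *active* ($\partial_s\psi_j=1$) or *idle* ($\partial_s\psi_j=0$). A slab is *thick* if its length is at least $3\eta$, and *thin* otherwise.

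Fix also distinct hours $b,b'\ne t$, thick slabs $I_b$ and $I_{b'}$ for them, and a value $p_{b'}\in I_{b'}$. Let $C_0$ be the set of $t$-walls active on both slabs. For $C\subseteq C_0$, let $\Phi_C(p)$ be the step function

$$I_b\ni x\ \longmapsto\ \sum_{j\in C}\omega_j\chi_j(p|_{p_b=x}).$$

Measure its distance from the constants by

$$\|\Phi\|_*=\inf\big\{e>0:\ \exists c,\ \mathrm{Leb}\{x\in I_b:|\Phi(x)-c|>e\}\le e\big\}.$$

This quantity is subadditive, and $\|-\Phi\|_*=\|\Phi\|_*$.

A *node* consists of a set $S\supseteq\{t,b,b'\}$ and, for each further $s\in S$, a thick slab $I_s$, a value $p_s\in I_s$, and a label "active" or "idle". Its *class* $C$ is the set of walls in $C_0$ that agree with all the labels. A node is required to satisfy $|C|\le2^{5-|S|}N$. The *root* has $S=\{t,b,b'\}$ and class $C_0$. A *point of the node* is any $p\in[0,1]^T$ with the prescribed values on $S\setminus\{b\}$.

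**Lemma 4.** Let $p$ be a point of a node with $|S|\le k$. If all coordinates of $p$ outside $S$ have a common value $\tau$, then $\|\Phi_C(p)\|_*\le Z\eta$.

*Proof.* Let $I_s^-$ be $I_s$ with length $\eta$ removed at each end. Draw the coordinates of $p'$ independently and uniformly:

- $p'_t$ from a subinterval of $[0,1]$ of length $\eta$ that contains $p_t$;
- $p'_s$, for $s\in S\setminus\{t,b\}$, from a subinterval of $I_s^-$ of length $\eta$ that lies within $2\eta$ of $p_s$;
- $p'_b$ from $I_b^-$, and $p'_s$, for $s\notin S$, from $[\tau,\tau+\delta]$.

Since $Z^9R_0/\eta<1$, we can fix $p'$ in the interior of this box so that its $b$-line satisfies the conclusion of Lemma 2 with $R=R_0$. Consider the part of this line over $I_b^-$. Let $B_0$ consist of $b$, $b'$ and the hours labelled active. Because $|p_t'-p_t|<\eta$, a $t$-wall belongs to $C$ exactly when $B_j\cap S=B_0$ on this part.

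At a $\gamma_0$-quiet point, Lemma 3 makes $\partial_bf$ constant on a cube of radius $50\delta$. This cube contains two test points that differ by $\delta e_b$. Hence $|\partial_bf_t|\le2\delta$ there.

Take a $\gamma_0$-cluster between two such points in which a wall of $C$ switches. That event is major, of a type $(t,B)$ with $B\cap S=B_0$. The cluster has length at most $R_0$, so all its events have parallel restricted normals. The restricted normal of type $(t,B)$ has at least two negative entries, whereas each normal has just one positive entry. So every event in the cluster has a type $(t,B')$ with $B'\cap S=B_0$ and $|B'|=|B|$.

In particular, only walls of $C$ switch in the cluster. By (5), across the cluster,

$$[\![\partial_bf_t]\!]=-[\![\Phi_C(p')]\!]/(|B|+1).$$

Thus $\Phi_C(p')$ jumps by at most $4T\delta$. There are at most $4N$ such clusters, so $\Phi_C(p')$ varies by at most $16NT\delta\le Z\eta$ over the quiet points of $I_b^-$.

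For $j\in C$, the functions $\psi_j(p|_{p_b=x})$ and $\psi_j(p'|_{p'_b=x})$ have slope 1 on $I_b^-$ and differ by at most $3T\eta$. So $\Phi_C(p)=\Phi_C(p')$ on $I_b^-$ outside a set of measure at most $12NT\eta$. The total exceptional measure in $I_b$ is at most $2\eta+R_0+12NT\eta\le Z\eta$. ∎

#### Part 3: Halving

**Lemma 5.** At every point $p$ of the root, $\|\Phi_{C_0}(p)\|_*\le Z^{k+12}\delta$.

*Proof.* Let $E_d$ be the supremum of $\|\Phi_C(p)\|_*$ over all nodes with $|S|=d$ and all their points, with $E_d=0$ if there are none. Since $2^{4-k}N<1$, nodes with $|S|=k+1$ have empty classes. So $E_{k+1}=0$.

Take a node with $|S|=d\le k$ and a point $p$ of it. Call a thick slab of an hour $s\notin S$ *heavy* if more than half of $C$ is active on it, and *light* otherwise. Its *minority* is the idle part of $C$ if the slab is heavy, and the active part if it is light. The minority has at most $|C|/2$ members. For any value of $p_s$ in the slab, it is therefore the class of a node on $S\cup\{s\}$, and its function $\Phi$ has size at most $E_{d+1}$.

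We use three moves on the coordinates outside $S$, and bound their effect on $\Phi_C$ in $\|\cdot\|_*$.

1. *Moving within a thin slab.* Each $\psi_j$ shifts by at most $3\eta$, so the change is at most $12N\eta$.
2. *Moving within a light slab.* Only the minority is affected, so the change is at most $2E_{d+1}$.
3. *Exchanging within two heavy slabs.* Replace $p$ by $p+xe_s-xe_r$, keeping $p_s$ and $p_r$ within heavy slabs whose minorities are $C_s$ and $C_r$. Then
$$\Phi_C(p+xe_s-xe_r)-\Phi_C(p)=\big(\Phi_{C_r}(p+xe_s)-\Phi_{C_r}(p)\big)+\big(\Phi_{C_s}(p-xe_r)-\Phi_{C_s}(p)\big).$$
Indeed, a wall active on both slabs keeps its value of $\psi_j$ on the left and is absent on the right. A wall idle on both contributes zero to each side. A wall active on exactly one contributes equally to both sides. So the change is at most $4E_{d+1}$.

Let $U_s$ be the union of the heavy slabs of hour $s$. All three moves preserve

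$$\Psi(p)=\sum_{s\notin S}\mathrm{Leb}(U_s\cap[0,p_s]).$$

By continuity, there is $\tau\in[0,1]$ such that setting every coordinate outside $S$ to $\tau$ gives the same value of $\Psi$.

Move these coordinates monotonically toward $\tau$. Use move 1 or 2 whenever an unfinished coordinate faces a thin or light slab. Otherwise all unfinished coordinates face heavy slabs. Since $\Psi$ already has its final value, one of them must rise and another must fall, so move 3 applies. Continue each move until a coordinate reaches $\tau$ or the end of its slab.

At most $9NT$ moves are needed, and Lemma 4 applies at the final point. Therefore

$$E_d\le Z\eta+9NT(4E_{d+1}+12N\eta)\le\tfrac12ZE_{d+1}+\tfrac12Z^2\eta.$$

Downward induction gives $E_d\le Z^{k+2-d}\eta$. In particular, $E_3\le Z^{k+12}\delta$. ∎

#### Part 4: From cancellation to a uniform bound

**Lemma 6.** Let $r\ne s$, and let $p,p'\in[2\Delta,1-2\Delta]^T$ agree in coordinates $r$ and $s$. Suppose that $\partial_sf$ is constant on each of the open cubes of radius $\Delta$ about $p$ and $p'$. Then $|\partial_sf_r(p)-\partial_sf_r(p')|\le\Delta$.

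*Proof.* Draw $\xi$ uniformly from $(-\Delta,\Delta)^T$. Walk from $p+\xi$ to $p'+\xi$, changing one coordinate $m\notin\{r,s\}$ at a time. Every vertex of the walk is uniform in a cube of side $2\Delta$. We require the following of each leg.

- (a) Its line is generic, and events within distance $R_1$ have parallel normals.
- (b) Its endpoints are $\gamma_1$-quiet.
- (c) Its starting point $v$ satisfies $|v_b-v_t-c|>R_1$ for every break hyperplane $\{p_b-p_t=c\}$.

By Lemma 2 and union bounds, the total failure probability is at most $T(Z^9/2+24NT^2)R_1/\Delta<1$. Fix a successful $\xi$ for which no vertex lies on a member of $\mathcal H$.

By (6), only major events affect $\partial_sf_r$. Consider a $\gamma_1$-cluster, on a leg in direction $m$, that contains a major event $p^0$ of type $(t,B)$. Its length is at most $R_1/T$, so by (a) all its events have this type. Let $X$ be the set of walls that switch in it. We claim that

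$$\Big|\sum_{j\in X}\omega_j\Big|\le\gamma_1.\tag{7}$$

The line crosses the hyperplane, so $m\in B\cup\{t\}$. Choose distinct $b,b'\in B$, with $b=m$ if $m\in B$. Each of $p^0_b-p^0_t$ and $p^0_{b'}-p^0_t$ is farther than $R_1$ from its break values. This follows from (a) if the difference varies along the leg, and from (c) if it does not.

Use the construction of Part 2 with $p_t=p_t^0$. Since $p^0\in[\Delta,1-\Delta]^T$, the slabs containing $p^0_b$ and $p^0_{b'}$ contain their $R_1$-neighborhoods. They are therefore thick, and they define a root with $X\subseteq C_0$.

Put $\kappa=1$ if $m=b$, and $\kappa=-|B|$ if $m=t$. Then

$$\chi_j(p^0+xe_m)=\chi_j(p^0+\kappa xe_b)\qquad\text{for }j\in C_0,\ |x|\le R_1/T.\tag{8}$$

This is trivial for $m=b$. For $m=t$, condition (a) shows that the line meets no break hyperplane within $R_1$ of $p^0$. The two values of $\psi_j$ are then $\psi_j(p^0)-|B_j|x$ and $\psi_j(p^0)-|B|x$. If $|\psi_j(p^0)|\ge R_1$, they have the same sign. Otherwise $j$ switches on the line within $R_1$ of $p^0$, so (a) gives $B_j=B$ and the two values are equal.

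The cluster has an event-free interval of length $\gamma_1$ at each end. By (8), $\Phi_{C_0}(p^0)$ is thus constant on each of two subintervals of $I_b$ of length at least $\gamma_1$, and its two values differ by $\pm\sum_{j\in X}\omega_j$. Lemma 5 gives $\|\Phi_{C_0}(p^0)\|_*<\gamma_1/2$. So both values are within $\gamma_1/2$ of one constant, which proves (7).

By (5) and (7), the cluster changes $\partial_sf_r$ by at most $\gamma_1$. At most $4NT^2$ clusters on the walk contain a switch, and $4NT^2\gamma_1\le\Delta$. ∎

To finish the proof of Theorem 1, fix $r$ and $p\in[0,1]^T$. Moving $p$ into $[2\Delta,1-2\Delta]^T$ changes $f_r$ by at most $4\Delta$. Now lower the coordinates $s\ne r$ to $2\Delta$, one at a time. Compare each such segment with the parallel segment on which all coordinates other than $r$ and $s$ equal $2\Delta$.

On each of the two segments, the points within $2T\Delta$ of a switch on its line have measure at most $16NT^2\Delta$. Outside these two sets, Lemmas 3 and 6 show that the derivatives $\partial_sf_r$ differ by at most $\Delta$. Almost everywhere they differ by at most 1. So the increments of $f_r$ along the two segments differ by at most $33NT^2\Delta$.

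The endpoints of each comparison segment, and the final point, lie within $\delta$ of test points. There $|f_r|\le3\delta$. Altogether,

$$|f_r(p)|\le4\Delta+T(33NT^2\Delta+6\delta)+3\delta\le Z^3\Delta=Z^{k+29}\delta.\qquad∎$$

### B. Proof of Theorem 3

Here $P=1$. All schedules below vanish outside the hours $H=\{1,\dots,d+1\}$, and all vectors are restricted to $H$. Put

$$r=\frac{J^{-1/d}}{64},\qquad w=\frac1{30(d+1)2^d},\qquad v_s=p_s-p_1.$$

For $c=(c_2,\dots,c_{d+1})\in[0,1/4]^d$, let $p^*=(0,c)$. We construct two populations whose total trades differ only near $p^*$.

*A localized difference.* Let $\pi$ be the projection onto $\{x\ge0:\mathbf 1^{\mathsf T}x=r\}$. For $B\subseteq H$, define a prosumer with elasticity $w$, daily demand $wr$ and schedule $w(p^*+re_1+2r\mathbf 1-r\mathbf 1_B)$. The schedule entries lie in $[wr,w]$. Her upper demand bounds are therefore redundant, and her demand is $w\pi(p^*-p+re_1-r\mathbf 1_B)$.

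The first population contains these prosumers for even $|B|$, and the second for odd $|B|$. Both groups have $2^d$ members and total schedule $2^dw(p^*+re_1+\frac32r\mathbf 1)$. Their trades differ by $\pm w\phi(p^*-p+re_1)$, where

$$\phi(z)=\sum_{B\subseteq H}(-1)^{|B|}\pi(z-r\mathbf 1_B).$$

A coordinate at least $r$ below the largest one receives zero under $\pi$, and lowering it changes nothing. So if $z_s\le\max_tz_t-2r$, the terms for $B$ and $B\cup\{s\}$ cancel whenever $s\notin B$. The trades can thus differ only if

$$|c_s-v_s-r|<2r\quad\text{for all }s=2,\dots,d+1.\tag{9}$$

At $z=re_1$, the terms with $1\notin B$ all have $\pi=re_1$ and cancel. For $1\in B$, the projection is uniform on $\{1\}\cup(H\setminus B)$. Hence

$$|\phi_1(re_1)|=r\sum_{j=0}^d\binom dj\frac{(-1)^j}{j+1}=\frac r{d+1}.$$

The other entries equal $-\phi_1/d$, by symmetry and because all entries sum to zero. The aggregator's two payoffs at $p^*$ therefore differ by

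$$\Gamma\ge\frac{11wr}{d+1}>4\epsilon.$$

Each group's contribution to the payoff is Lipschitz in $\|\cdot\|_1$, with constant at most $2^dw(13\sqrt{d+1}+1)\le1/2$.

*Common prosumers.* For a parameter $\theta\in(0,1]$, add the following to both populations.

- For each $s=2,\dots,d+1$, add a prosumer on hours $1$ and $s$ with elasticity 1. Her schedule is $\xi_s=1-2^dwc_s\in[0.99,1]$ in hour $s$. In hour 1 it is $2$, or $2-\theta/4$ when $s=2$. Her daily trade is $2\xi_s-c_s$. In hour $s$ she trades $\xi_s+\frac12\min\{v_s-c_s,0\}$.
- Add a prosumer on hours 1 and 2 with elasticity $\theta$, schedule $(\theta/4,1)$ and daily trade $\theta$. In hour 2 she trades $\frac\theta2(1+\max\{v_2,\frac12\})$.

All their trades are nonnegative, so these formulas hold for every $a\ge1$. Each population has $2^d+d+1\le N$ members and total elasticity at most $T+1$. Its total schedule does not depend on $c$, $\theta$ or the parity.

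A prosumer on hours $1$ and $s$ with daily trade $Q$ contributes $Q(1-p_1)+(12-v_s)y_s$ to the payoff. On the region $v_2\le1/2$, the common contribution therefore has slope at least $1/2$ in $v_s$ for $v_s<c_s$, and at most $-1/2$ for $v_s>c_s$. The common daily trades sum to at least $d$. So the common contribution lies below its value at $p^*$ by at least

$$dp_1+\tfrac12\sum_s|v_s-c_s|\ge\tfrac12\|p-p^*\|_1.$$

Hence $p^*$ maximizes both total payoffs on this region. Call the two values $V_-(\theta)$ and $V_+(\theta)=V_-(\theta)+\Gamma$.

*Tuning a second peak.* By (9), the two payoffs coincide on the region $v_2\ge1/2$. Let $F(\theta)$ be their maximum there. In the limit $\theta=0$, the preceding argument applies on all of $\mathbb P$, so $F(0)\le V_-(0)$.

For $\theta=1$, start at $p^*$ and raise $p_2$ to 1. The last prosumer adds $11-\frac34(12-c_2)\ge2$ to the payoff, while all the others subtract at most $3/2$. So $F(1)\ge V_+(1)$. By continuity, some $\theta\in(0,1)$ has $F=(V_-+V_+)/2$. Take the smallest one.

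The two equilibrium payoffs are now $V_+$ and $F$, which differ by $\Gamma/2>2\epsilon$. A price with $v_2\le1/2$ loses at least $\Gamma/2$ in one population, and a price with $v_2\ge1/2$ loses at least $\Gamma/2$ in the other. So no price, and no payoff estimate, is $\epsilon$-accurate for both.

Finally, draw $c$ and the parity uniformly. The sample prices are independent of both. By (9), some sample distinguishes the two populations with probability at most $J(16r)^d\le1/4$. Otherwise the algorithm fails with conditional probability at least $1/2$. Its average failure probability is thus at least $3/8$, and some population attains this. ∎

### C. Proof of Theorem 4

*Finding the kinks.* By translation invariance, $\mathbb D(1,G)$ samples each curve $\sum_ic_{it}$ on $[-P,P]$ with step $h=P/G\le\sigma/3$. A kink at $x_0$ contributes its slope jump times $(h-|x-x_0|)_+$ to the second difference at a grid point $x$. Each kink thus produces one or two consecutive nonzero second differences, separated from those of other kinks by a zero. These determine its position and its jump.

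*Assigning the kinks.* By (1), every slope of $c_{it}$ has the form $w_i(e_t-\mathbf 1_A/|A|)$ with $t\in A$, where $A=\{t\}$ gives slope zero. If $|A|\ge2$, then for some $\nu$,

$$A\setminus\{t\}=\{s\ne t:(1-a)x^o_{is}<\nu<x^o_{is}\}.\tag{10}$$

Such a set consists of all hours $s\neq t$ whose schedule exceeds some threshold. The sets on the two sides of a kink are therefore nested, say $A\subsetneq A'$, and the jump is $\pm w_i(\mathbf 1_A/|A|-\mathbf 1_{A'}/|A'|)$.

The support of the jump is $A'$. The entries with the same sign as entry $t$ form $A$, and the other nonzero entries have magnitude $w_i/|A'|$. The jump thus reveals $w_i$ and both slopes. Since the $w_i$ are distinct, the kinks can be grouped by prosumer.

*Recovering one prosumer.* Let $U$ be the set of hours $t$ for which $c_{it}$ has a kink. Let $V\supseteq U$ be the union of the sets read from these kinks. For $t\in U$, the curve $c_{it}-y_i(0)$ is now known.

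On a piece with $|A|\ge2$, (1) gives $y_{it}-y_{is}=w_ix$ for $s\in A\setminus\{t\}$. This determines all differences between the entries of $y_i(0)$ in $A$. By (10), all these sets contain any fixed hour of largest schedule. Hence $y_i(0)$ is known on $V$ up to one common constant.

Lemma 1 gives, with $x=\max_tp_t-\min_tp_t$,

$$y_{is}(-xe_s)\le y_{is}(p)\le y_{is}(xe_s).$$

For $s\notin U$, the curve $c_{is}$ is affine. If it is constant, then $y_{is}$ is constant on $\mathbb P$; call hour $s$ *fixed*. Otherwise $y_{is}(p)$ is strictly between its bounds whenever $x<P$; call hour $s$ *free*.

Form $\tilde Y_i$ from $Y_i$ by changing the hourly bounds as follows:

- for $s\in U$, use $[y_{is}(-Pe_s),y_{is}(Pe_s)]$;
- for a fixed hour, use the single value $y_{is}(0)$;
- for a free hour, drop the bounds.

Tightening constraints around a minimizer does not change it, and neither does dropping inactive constraints of a convex problem. So $y_i(p)=\Pi_{\tilde Y_i}(w_ip)$ when $x<P$, and by continuity on all of $\mathbb P$.

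If $U=\emptyset$, then $\tilde Y_i$ is an affine space, so $y_i$ is affine on $\mathbb P$. If $U\ne\emptyset$, the free hours are exactly $V\setminus U$, because a free hour belongs to every set $A$ with $|A|\ge2$ and a fixed hour belongs to none. The undetermined part of $y_i(0)$ is constant on $V$, so it is orthogonal to all differences of points of $\tilde Y_i$. It merely translates $\tilde Y_i$, and the projection with it. Thus $y_i$ is known up to an additive constant.

After the recovered maps are subtracted from $y$, the remainder is affine on $\mathbb P$. The samples at $0,Pe_1,\dots,Pe_T$ determine it. Each $c_{it}$ has at most $2T$ kinks, so all steps take polynomially many operations. This proves part 1.

*Genericity.* The kinks of $c_{it}$ lie among the points $2u_i\kappa$, where $\kappa$ ranges over the finitely many kinks of $x\mapsto\Pi_{Y_i}(xe_t)$. These values $\kappa$ do not depend on $u_i$. One of them can be zero only if a multiplier $\nu$ in (1) at $p=0$ equals an hourly bound, which happens for at most $2T$ values of $W_i$.

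For all other daily demands, each forbidden coincidence is a nontrivial affine equation in the $u_i$. These coincidences are equal inelasticities, a kink shared by two prosumers, and a kink at $\pm P$. Finitely many such equations define a null set, and outside it the population is $\sigma$-separated for some $\sigma>0$. This proves part 2. ∎
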